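\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the $\epsilon$-Nash Property for a Class of
Mean-field LQG Games with Partial Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Wang studied a scalar linear-quadratic game of $N$ agents who are
coupled through their state-average and share an unobserved additive noise.
All controls, including deviations, are adapted to the agent's own Brownian
motion. Their main theorem states that the mean-field strategies form an
$\epsilon$-Nash equilibrium with $\epsilon=O(N^{-1/2})$. We give a short,
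self-contained proof. First, the $N$-agent system is solved by superposition,
which shows that the other noises add only a constant to an agent's cost.
Second, the remaining cost is expanded at the mean-field strategy and a
square is completed. No convergence estimate for the states is needed. The
argument gives $\epsilon=O(N^{-2})$, and an example shows that this order is
attained. We take the control weight to be bounded away from zero, as the
original proof does. An appendix covers weights that are merely positive,
provided the strategies are defined and admissible.
\end{abstract}

\noindent\textbf{Key words:} mean-field LQG game, partial filtration, common
noise, $\epsilon$-Nash equilibrium.

\section{Introduction}

Mean-field games \cite{hcm07,hmc06,ll} produce decentralized strategies for a
large population by solving a limiting problem. One then has to show that
these strategies are nearly an equilibrium of the finite game. Huang and Wang
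\cite[Theorem 3.1]{HW} (see also \cite{HW16}) did so for a
linear-quadratic-Gaussian (LQG) game in which each agent observes its own
noise but not the common noise. Their proof compares the finite system with
the limiting one twice, at the proposed strategies and after a deviation. It
takes four lemmas and two propositions, relies on optimality in the limiting
problem, and gives $\epsilon=O(N^{-1/2})$.

This comparison scheme is the usual one; see \cite{BSYY} and, for a recent
instance, \cite{FMP}. Li, Nie, Wang and Yan \cite[Section 2.2]{LNWY} carry it
out in four lemmas, with the same rate, for an extension of the present model
with controlled diffusions and a larger class of deviations. In related
games, Huang and Yang \cite{HY} and Liu \cite{Liu} obtain $O(N^{-1})$ against
fully informed deviations by analyzing the Riccati equations of the $N$-agent
best response.

This paper replaces the comparison by an identity. Each state is an exact sum
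of processes that are driven by one Brownian motion each. By independence, the
cost of a deviating agent is then, up to a constant, a one-agent quadratic
functional in which $1/N$ is just a parameter. Its first variation at the
proposed strategy vanishes when that parameter is zero, so it is $O(1/N)$,
and the possible gain is $O(1/N^2)$. The tools are It\^o's product rule and
the Cauchy--Schwarz inequality. We need no law of large numbers, no a priori
bound on deviations, and no maximum principle or filtering theory.

Two of the ideas come from earlier work. The closest is that of Wang, Zhang,
Fu and Liang \cite[Lemma 3.1]{WZFL}, who use the independence of decentralized
states to remove the other agents' fluctuations from the optimality
conditions. They construct exact equilibria from $N$-dependent Riccati
equations, whereas we apply independence to the cost and test the given
$N$-independent strategies. Expanding a quadratic cost and treating the cross
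term by It\^o's formula is standard in LQ control \cite{yz} and is used for
mean-field problems in, e.g., \cite{WZZ}.

Section 2 recalls the game and the strategies. Section 3 proves the theorem
and shows that its rate is sharp. The Appendix treats degenerate control
weights and is not needed for Section 3's main proof. The noisy observation
model of \cite[Section 4]{HW} is a separate problem and is not considered.

\section{Mean-Field LQG Games with Partial Filtration}

Fix $T>0$ and independent standard Brownian motions $W,W_1,\dots,W_N$. Let
$\{\mathcal F^{w_i}_t\}$ be the augmented filtration of $W_i$, and let $\U_i$
be the space of real $\mathcal F^{w_i}_t$-progressively measurable processes
$u$ with $\E\int_0^Tu^2dt<\infty$. We usually omit the time variable. Agent
$\mathcal A_i$ chooses $u_i\in\U_i$, and its state and cost are
\begin{gather}
dx_i=[Ax_i+Bu_i+\alpha x^{(N)}+m]dt+\sigma dW_i+\tilde\sigma dW,
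\qquad x_i(0)=x,\label{state}\\
\J_i(u_i,u_{-i})=\E\Big[\int_0^T\big(Q(x_i-x^{(N)})^2+Ru_i^2\big)dt
+Gx_i^2(T)\Big].\label{cost}
\end{gather}
Here $x^{(N)}=\frac1N\sum_jx_j$, $u_{-i}=(u_j)_{j\ne i}$ and $x\in\mathbb R$.
The coefficients are deterministic, and the assumption of \cite{HW} is
\[
\text{(H1)}\qquad A,B,m,\sigma,\tilde\sigma,Q,R\in L^\infty(0,T;\mathbb R),
\quad\alpha\in\mathbb R,\quad Q\ge0,\quad R>0,\quad G\ge0 .
\]
Except in Remark \ref{rem:R}, Proposition \ref{deg} and the Appendix, we
understand $R>0$ to mean that $R^{-1}$ is bounded. It is used in this way in
\cite[Appendix C]{HW}, where $u_i$ is bounded by means of
$\E\int_0^TRu_i^2dt$.

\medskip
\noindent\textbf{Problem (PF).} Find $u_i\in\U_i$, $1\le i\le N$, such that
each $u_i$ minimizes $\J_i(\cdot,u_{-i})$ over $\U_i$.
\medskip

The approximate solution proposed in \cite{HW} is as follows. Put
$S=B^2R^{-1}$ and solve
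\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+2AP-SP^2+Q=0, && P(T)=G,\\
&\dot\Pi+(2A+\alpha)\Pi-S\Pi^2=0, && \Pi(T)=G,\\
&\dot\Phi+(A-S\Pi)\Phi+m\Pi=0, && \Phi(T)=0.
\end{aligned}\right.
\end{equation}
Starting from $\mu(0)=\hat x_i(0)=x$, solve
\begin{equation}\label{filter}
\left\{\begin{aligned}
\dot\mu&=(A+\alpha-S\Pi)\mu-S\Phi+m,\\
d\hat x_i&=\big[(A-SP)\hat x_i+(\alpha-S(\Pi-P))\mu-S\Phi+m\big]dt
+\sigma dW_i .
\end{aligned}\right.
\end{equation}
(In \cite{HW}, $\mu$ and $\hat x_i$ are written $\E x_0$ and
$\hat{\bar x}_i$.) The strategies are
\begin{equation}\label{ubar}
\bar u_i=-R^{-1}B\big[P\hat x_i+(\Pi-P)\mu+\Phi\big].
\end{equation}

\begin{remark}
Solvability of the equations for $(\Pi,\Phi)$ is a hypothesis in \cite{HW},
but it is automatic. The equations for $P$ and $\Pi$ have the form
$\dot f+(a-Sf)f+g=0$, $f(T)=G$, with $a,g$ bounded and $g\ge0$. On the interval
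of existence, variation of constants gives first $f\ge0$ and then
$f\le(G+T\|g\|_\infty)e^{T\|a\|_\infty}$. So there is no blow-up. The other
equations are linear with bounded coefficients, and hence $\bar u_i\in\U_i$.
\end{remark}

We center these objects by setting $\bar X_i=\hat x_i-\mu$,
$\phi=\Pi\mu+\Phi$ and $\nu=-R^{-1}B\phi$. Then \eqref{filter} and
\eqref{ubar} give
\begin{equation}\label{centered}
\bar u_i=\nu-R^{-1}BP\bar X_i,\qquad
d\bar X_i=(A-SP)\bar X_idt+\sigma dW_i,\quad\bar X_i(0)=0 .
\end{equation}
Thus $\E\bar X_i=0$, and the law of $\bar X_i$ does not depend on $i$ or $N$.
Finally, define $x_0$ by
\begin{equation}\label{x0}
dx_0=[(A+\alpha)x_0+B\nu+m]dt+\tilde\sigma dW,\qquad x_0(0)=x .
\end{equation}
Since $\dot\mu=(A+\alpha)\mu+B\nu+m$, we have $\E x_0=\mu$.

\section{$\epsilon$-Nash Equilibrium for Problem (PF)}

\begin{definition}
Controls $\bar u_i\in\U_i$, $1\le i\le N$, form an \emph{$\epsilon$-Nash
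equilibrium} if
$\J_i(\bar u_i,\bar u_{-i})\le\J_i(u_i,\bar u_{-i})+\epsilon$ for every $i$
and every $u_i\in\U_i$.
\end{definition}

\begin{theorem}\label{main}
Let \emph{(H1)} hold, with $R^{-1}$ bounded. There is a constant $C$,
independent of $N$, such that for every $N\ge1$ the strategies \eqref{ubar}
form an $\epsilon$-Nash equilibrium of Problem \emph{(PF)} with
$\epsilon=C/N^2$. In particular, $\epsilon=O(1/\sqrt N)$.
\end{theorem}

The proof rests on two identities. Write $h=1/N$. To a control $u_j\in\U_j$ we
associate the $\mathcal F^{w_j}_t$-adapted processes
\begin{equation}\label{XY}
\left\{\begin{aligned}
dX_j&=[AX_j+B(u_j-\nu)]dt+\sigma dW_j, && X_j(0)=0,\\
\dot Y_j&=AY_j+\alpha(X_j+Y_j), && Y_j(0)=0 .
\end{aligned}\right.
\end{equation}
These equations do not involve $N$. When $u_j=\bar u_j$, we have
$X_j=\bar X_j$ by \eqref{centered}, and we write $\bar Y_j$ for $Y_j$. Both
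then have mean zero.

\begin{lemma}\label{reduce}
There is a number $c_N$ such that, for all $u_i\in\U_i$,
\begin{equation}\label{reduced}
\J_i(u_i,\bar u_{-i})=c_N+\E\Big[\int_0^T\big((1-h)^2QX_i^2+Ru_i^2\big)dt
+G(\mu+X_i+hY_i)^2(T)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $X^{(N)}$ and $Y^{(N)}$ be the averages of the $X_j$ and of the $Y_j$. For
any controls, the unique solution of \eqref{state} is
\[
x_j=x_0+X_j+Y^{(N)},\qquad 1\le j\le N .
\]
Indeed, the right side has the correct initial value and noise terms, and by
\eqref{x0} and \eqref{XY} its drift is
$A(x_0+X_j+Y^{(N)})+Bu_j+\alpha(x_0+X^{(N)}+Y^{(N)})+m$. Under
$(u_i,\bar u_{-i})$ we therefore have
\begin{align*}
x_i-x^{(N)}&=(1-h)X_i-\Big\{h\sum_{j\ne i}\bar X_j\Big\},\\
x_i&=\mu+X_i+hY_i+\Big\{x_0-\mu+h\sum_{j\ne i}\bar Y_j\Big\}.
\end{align*}
The terms in braces have mean zero, are independent of $W_i$, and do not
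depend on $u_i$. The other terms are $\mathcal F^{w_i}_T$-measurable. So the
cross terms in \eqref{cost} have zero expectation, and the squares of the
braces contribute a constant.
\end{proof}

From now on fix $i$, and drop it from $\bar u_i,\bar X_i,\bar Y_i$. Write
$u_i=\bar u+v$ with $v\in\U_i$, and $X_i=\bar X+\xi$, $Y_i=\bar Y+\eta$. Then
\begin{equation}\label{var}
\dot\xi=A\xi+Bv,\qquad\dot\eta=(A+\alpha)\eta+\alpha\xi,\qquad
\xi(0)=\eta(0)=0 .
\end{equation}
By variation of constants and the Cauchy--Schwarz inequality,
\begin{equation}\label{bound}
\sup_{0\le t\le T}\E\big[\xi^2(t)+\eta^2(t)\big]\le C_0\,\E\int_0^Tv^2dt,
\end{equation}
where $C_0$ depends only on $A,B,\alpha,T$.

\begin{lemma}\label{first}
For every $v\in\U_i$,
\[
\E\Big[\int_0^T(Q\bar X\xi+R\bar uv)dt+G(\mu+\bar X)(T)\,\xi(T)\Big]=0 .
\]
\end{lemma}

\begin{proof}
The product rule and \eqref{ric}, \eqref{filter}, \eqref{centered} give
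\begin{equation}\label{adj}
\begin{aligned}
d(P\bar X)&=-(AP+Q)\bar Xdt+P\sigma dW_i,\\
\dot\phi&=[\dot\Pi+(A+\alpha-S\Pi)\Pi]\mu+[\dot\Phi-S\Pi\Phi+m\Pi]=-A\phi .
\end{aligned}
\end{equation}
The process $p=P\bar X+\phi$ satisfies $Bp=-R\bar u$ and
$p(T)=G(\mu+\bar X)(T)$. By \eqref{var} and \eqref{adj},
\[
d(p\xi)=-(Q\bar X\xi+R\bar uv)dt+P\sigma\xi\,dW_i .
\]
Integrate and take expectations. The stochastic integral has mean zero by
\eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Expanding the squares in \eqref{reduced} gives
\[
\J_i(u_i,\bar u_{-i})-\J_i(\bar u_i,\bar u_{-i})=q+2L,
\]
where
\begin{align*}
q&=\E\Big[\int_0^T\big((1-h)^2Q\xi^2+Rv^2\big)dt+G(\xi+h\eta)^2(T)\Big],\\
L&=\E\Big[\int_0^T\big((1-h)^2Q\bar X\xi+R\bar uv\big)dt
+G(\mu+\bar X+h\bar Y)(T)\,(\xi+h\eta)(T)\Big].
\end{align*}
By Lemma \ref{first}, the terms of $L$ that do not contain $h$ add up to zero.
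What remains is
\begin{equation}\label{L}
L=h\,\E\Big[(h-2)\int_0^TQ\bar X\xi\,dt+G\bar Y(T)(\xi+h\eta)(T)
+p(T)\eta(T)\Big].
\end{equation}
Since $\E\int_0^Tv^2dt\le\|R^{-1}\|_\infty\,q$, the Cauchy--Schwarz inequality
and \eqref{bound} give $|L|\le Kh\sqrt q$, with $K$ independent of $N$, $i$
and $v$. Hence
\[
q+2L\ge(\sqrt q-Kh)^2-K^2h^2\ge-K^2/N^2 .\qedhere
\]
\end{proof}

\begin{remark}
The order $N^{-2}$ cannot be improved in general. Take
$A=m=Q=\sigma=\tilde\sigma=0$ and $\alpha=B=R=G=T=x=1$. Then
$\Pi\equiv\mu\equiv1$, $\Phi\equiv0$ and $\bar u_j\equiv-1$. For a constant
$v$, \eqref{var} gives $\xi=vt$ and $\eta=v(e^t-1-t)$. With $k=1+(e-2)/N$,
\[
\J_i(\bar u_i+v,\bar u_{-i})=(v-1)^2+(1+kv)^2=2+2(k-1)v+(1+k^2)v^2 .
\]
The best constant $v$ lowers the cost by
$(k-1)^2/(1+k^2)\ge(e-2)^2/(5N^2)$.
\end{remark}

\begin{remark}\label{rem:R}
If $R$ is only pointwise positive, then \eqref{ubar} need not be admissible.
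For $A=\alpha=m=Q=\sigma=\tilde\sigma=0$, $B=G=T=x=1$ and $R(t)=\sqrt t$ on
$(0,1]$, one finds $P=\Pi=(3-2\sqrt t)^{-1}$ and
$\bar u_i=-1/(3\sqrt t)\notin\U_i$. Once the strategies are defined, this is
the only obstruction.
\end{remark}

\begin{prop}\label{deg}
Let \emph{(H1)} hold with $R$ only pointwise positive. Fix an absolutely
continuous solution of \eqref{ric} with $P\ge0$, and suppose that
\eqref{filter} has solutions with $\hat x_i$ adapted to
$\mathcal F^{w_i}_t$ and $\bar u_i\in\U_i$. Then the conclusion of Theorem
\ref{main} holds.
\end{prop}

The proof is given in the Appendix.

\section{Appendix}

\textbf{Proof of Proposition \ref{deg}.} Costs are finite and nonnegative, so
the case $N=1$ is absorbed in the constant. Let $N\ge2$.

The function $B\nu=\dot\mu-(A+\alpha)\mu-m$ is integrable, so \eqref{x0} and
\eqref{XY} still define processes with bounded second moments. Since
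$SP\ge0$, any absolutely continuous solution of $\dot f=(A-SP)f$ satisfies
$\frac d{dt}f^2\le2Af^2$, and so vanishes if $f(0)=0$. Applied to
$\E\bar X_j$, this shows that $\bar X_j$ has mean zero. Applied to the
difference of two solutions of \eqref{centered}, it shows that $\bar X_j$ is
the same functional of $W_j$ for every $j$. Thus Lemmas \ref{reduce} and
\ref{first} and formula \eqref{L} remain valid. It is enough to bound the
three terms in the expectation in \eqref{L} by $C\sqrt q$, where $C$ denotes
constants independent of $N$, $i$ and $v$.

For the first two terms this follows from the Cauchy--Schwarz inequality, the
definition of $q$, and $1-h\ge\frac12$. For the third, \eqref{var} gives
$\eta(T)=\int_0^T\kappa Bv\,ds$ with the bounded function
$\kappa(s)=(e^{\alpha(T-s)}-1)\exp\int_s^TA\,dt$. Putting
$M(s)=\E[p(T)|\mathcal F^{w_i}_s]$, we get
\[
\big|\E[p(T)\eta(T)]\big|=\Big|\E\int_0^T\kappa BvM\,ds\Big|
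\le C\sqrt q\,\Big(\int_0^TS\,\E M^2ds\Big)^{1/2}.
\]
Fix $s$, and for $t\ge s$ let $a(t)=\E[\bar X(t)|\mathcal F^{w_i}_s]$ and
$b=Pa$. By \eqref{adj}, $\dot b=-Ab-Qa$. Since $Qab=QPa^2\ge0$, it follows
that $\frac d{dt}b^2\le-2Ab^2$. Also $\dot\phi=-A\phi$ and $\E b=0$, so
\[
\E M^2(s)=\E b^2(T)+\phi^2(T)\le C\big(\E b^2(s)+\phi^2(s)\big)
=C\,\E p^2(s).
\]
As $Sp^2=R\bar u^2$, we obtain
$\int_0^TS\,\E M^2ds\le C\,\E\int_0^TR\bar u^2ds<\infty$. Hence
$|L|\le Ch\sqrt q$, and we complete the square as before. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BSYY} A. Bensoussan, J. Sung, P. Yam and S. P. Yung.
Linear-quadratic mean field games. arXiv:1404.5741, 2014.

\bibitem{FMP} N. Fontana, M. Martini and H. Pham. Linear-quadratic mean field
games with Volterra dynamics. arXiv:2610.37622, 2026.

\bibitem{HW} J. Huang and S. Wang. A class of mean-field LQG games with
partial information. arXiv:1403.5859, 2014.

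\bibitem{HW16} J. Huang and S. Wang. Dynamic optimization of large-population
systems with partial information. \emph{J. Optim. Theory Appl.},
\textbf{168}, 231--245, 2016.

\bibitem{hcm07} M. Huang, P. E. Caines and R. P. Malham\'e. Large-population
cost-coupled LQG problems with nonuniform agents: individual-mass behavior and
decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Trans. Automat.
Control}, \textbf{52}, 1560--1571, 2007.

\bibitem{hmc06} M. Huang, R. P. Malham\'e and P. E. Caines. Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle. \emph{Commun. Inf. Syst.}, \textbf{6},
221--251, 2006.

\bibitem{HY} M. Huang and X. Yang. Linear quadratic mean field games:
decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

\bibitem{ll} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japan. J.
Math.}, \textbf{2}, 229--260, 2007.

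\bibitem{LNWY} M. Li, T. Nie, S. Wang and K. Yan. Incomplete information
linear-quadratic mean-field games and related Riccati equations.
arXiv:2307.01005, 2023.

\bibitem{Liu} J. Liu. Nash bounds for entropy-regularized linear-quadratic
games with continuous types. arXiv:2611.38871, 2026.

\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu and Y. Liang. Decentralized
strategies for finite population linear-quadratic-Gaussian games and teams.
arXiv:2206.05754, 2022.

\bibitem{WZZ} B.-C. Wang, H. Zhang and J.-F. Zhang. Mean field
linear-quadratic control: uniform stabilization and social optimality.
\emph{Automatica}, \textbf{121}, 109088, 2020.

\bibitem{yz} J. Yong and X. Y. Zhou. Stochastic controls: Hamiltonian systems
and HJB equations. Springer-Verlag, New York, 1999.

\end{thebibliography}
\end{document}
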